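# Approximation Schemes for the Min–Max Regret Independent Set Problem on Planar Bipartite Graphs and under Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the min–max regret variant of the maximum weighted independent set (MWIS) problem with interval vertex weights. The variant is NP-hard already on trees, and the standard algorithm based on the average scenario guarantees only the ratio 2. We show that every fixed ratio $1+\varepsilon$ can be reached in subexponential time on planar bipartite graphs, a class containing all trees and grids. First, the variant is shown to be strongly NP-hard on that class. Next, plain local search is proved to be a polynomial-time approximation scheme whenever the largest weight is within a constant factor of the smallest interval width. Finally, as the main result, we give an approximation scheme for arbitrary non-negative integer intervals. For fixed $\varepsilon$, it runs in time $2^{|I|^{o(1)}}$ on inputs of length $|I|$. Hence, under the Exponential Time Hypothesis, no constant ratio above 1 is NP-hard to achieve on these graphs.

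**Keywords:** independent set; robust optimization; min–max regret; interval uncertainty; planar bipartite graph; local search; approximation scheme

## 1. Introduction

A set of vertices in an undirected graph is *independent* if it spans no edge. Given vertex weights, the conventional MWIS problem asks for the heaviest such set. Under *interval uncertainty*, only a lower and an upper bound are known for each weight, and every choice of weights within the bounds is a *scenario*. The *regret* of an independent set under a scenario is its shortfall from the optimum of that scenario. The *min–max regret* variant minimizes the largest regret [1,2].

Klobučar and Manger [3] asked whether a graph structure that makes the conventional problem easy also helps with the robust one. They proved that the min–max regret variant is NP-hard on trees, and that the ratio 2 of the average-scenario algorithm [4,5] is tight there. They also improved that algorithm experimentally by local search, but obtained no better guarantee.

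This paper shows that structure does help, and that suitable forms of local search come arbitrarily close to the optimum. We consider *planar bipartite graphs*. They include trees and all subgraphs of square and hexagonal grids, which are natural in facility location. Bipartiteness cannot simply be dropped, since on general planar graphs it is NP-hard to find a solution with zero regret even when all weights are certain.

Let $n$ be the number of vertices, $|I|$ the input length, and $\gamma$ the largest weight divided by the smallest interval width. We give two deterministic $(1+\varepsilon)$-approximation algorithms for planar bipartite graphs.

- The first requires all widths to be positive. It takes $n^{O(\gamma^2/\varepsilon^2)}$ regret evaluations, so it is polynomial for bounded $\gamma$ (Theorem 1).
- The second accepts arbitrary non-negative integer intervals, including single points. It runs in time $|I|^{g}$, where $g=2^{O(\sqrt{\log n})}\varepsilon^{-O(1)}$ (Theorem 2). This bound is subexponential, but not polynomial.

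The usual shifting technique for planar graphs [6] does not apply directly. It sacrifices a small fraction of the *weight*, which can be far larger than the optimal *regret*. Moreover, distant changes of a solution interact, since they affect the same conventional optimum. We show that these interactions are carried by non-crossing trails, so that they form a planar graph as well.

Our work is related to several earlier results. Kasperski and Zieliński [5] asked for a ratio below 2 on interval graphs. To our knowledge, no such ratio has been published for planar bipartite graphs, or even for grids. Approximation schemes for interval regret are known when a suitable pseudopolynomial algorithm exists, e.g., for shortest paths in series–parallel graphs [7]. That route is closed here by strong NP-hardness. Constant inapproximability bounds have recently been obtained for other interval regret problems [8].

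We also borrow several techniques. Dualizing the inner problem is standard in regret models [9], and non-crossing decompositions of planar flows are folklore. The analysis of local search through separators is due to Chan and Har-Peled [10] and Mustafa and Ray [11]; see also [12]. We further use shortest-path separators with layering [13,14], and the ellipsoid method in the "round or cut" manner of [15].

The paper is organized as follows. Section 2 reformulates the problem and proves its hardness. Section 3 decomposes the difference of two solutions. Section 4 presents the first algorithm. Section 5 develops tools for arbitrary intervals, and Section 6 uses them in the second algorithm. Section 7 concludes.

## 2. Min–Max Regret Variant on Bipartite Graphs

Let $G=(V,E)$ be a planar bipartite graph. Vertex $v$ has an interval $[l_v,u_v]$ with non-negative integer ends and width $d_v=u_v-l_v$. For a vector $z$ and a set $B$, we write $z(B)=\sum_{i\in B}z_i$. Further, $t^+=\max\{t,0\}$, the symmetric difference is denoted by $\triangle$, and $\partial Q$ is the set of edges with exactly one end in $Q$. Let $F(X,s)$ be the weight of $X$ under scenario $s$, and $F^*(s)$ the conventional optimum.

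**Definition 1.** *The maximal regret of an independent set $X$ is $R(X)=\max_s\,(F^*(s)-F(X,s))$. Its minimum over all independent sets is denoted by $opt$.*

Regret is additive over connected components, so we assume that $G$ is connected and $n\ge2$. Throughout, $0<\varepsilon\le1$. We need two known facts [3,5].

- $R(X)=F^*(s_X)-l(X)$, where the scenario $s_X$ has weights $l_v$ in $X$ and $u_v$ outside $X$.
- An optimal set $\bar X$ for the weights $(l_v+u_v)/2$ satisfies $R(\bar X)\le2\,opt$.

On bipartite graphs, $R(X)$ and $\bar X$ can be computed in polynomial time. For independent sets $X,X'$, the first fact gives $R(X)\ge u(X'\setminus X)-l(X\setminus X')$. Adding the symmetric inequality yields

$$d(X\triangle X')\le R(X)+R(X').\tag{1}$$

A *state* is a pair $(X,y)$, where $X$ is independent and $y$ is a non-negative integer vector on $E$. The *load* of vertex $v$ is $y(v)=\sum_{e\ni v}y_e$. We put $\|y-y'\|=\sum_v|y(v)-y'(v)|$. Let $x$ be the indicator vector of $X$, and $U(X)$ the set of edges with no end in $X$. Then

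$$y(U(X))=y(E)-\sum_{v\in X}y(v)=\sum_{v}\left(\tfrac12-x_v\right)y(v).\tag{2}$$

The function $g_v(t)=l_v+(u_v-t)^+-(l_v-t)^+$ is 1-Lipschitz and takes values in $[l_v,u_v]$. For any $X\subseteq V$, independent or not, define

$$\Phi_0(X,y)=y(E)+\sum_{v\in V}(u_v-y(v))^+-\sum_{v\in X}g_v(y(v)).\tag{3}$$

**Proposition 1.** *For an independent set $X$, it holds that $R(X)=\min_y\Phi_0(X,y)$. Some minimizer has $y(v)\le u_v$ for all $v$. For every state,*

$$\Phi_0(X,y)=y(U(X))+\sum_{v\in X}(y(v)-l_v)^++\sum_{v\notin X}(u_v-y(v))^+.\tag{4}$$

**Proof.** Let $w$ be the weights of $s_X$. By linear programming duality and total unimodularity,

$$F^*(s_X)=\min_y\Big(y(E)+\sum_v(w_v-y(v))^+\Big).$$

Subtracting $l(X)$ gives (3). If $y(v)>u_v$, lowering a positive $y_e$ at $v$ by one does not increase the objective. Formula (4) follows from (2). □

**Proposition 2.** *The min–max regret variant is strongly NP-hard on planar bipartite graphs, even if all intervals are $[0,1]$.*

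**Proof.** Here $R(X)$ is the independence number of $G-X$. We show that $opt$ equals the size of a minimum maximal matching. That size also equals the edge domination number [16], and it is NP-hard to compute on planar bipartite graphs [17].

If $M$ is a maximal matching, the unmatched vertices form an independent set $X$ with $R(X)\le|M|$.

Conversely, take an optimal $X$ that is inclusion-maximal. Let $M$ be a maximum matching of $G-X$, and $T$ the set of unmatched vertices of $G-X$. By König's theorem, $R(X)=|M|+|T|$. Adding to $M$ one edge at each vertex of $T$ covers $V\setminus X$. This gives an edge dominating set of size at most $opt$. □

The equality just proved holds in all bipartite graphs. By [18], no constant ratio below 2 is therefore achievable on them in polynomial time, assuming strengthened forms of the Unique Games Conjecture. This holds even for $\gamma=1$, so under those assumptions planarity cannot be omitted from Theorem 1.

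## 3. Comparing Two States

This section serves only for the analysis. Let $y,y'$ be non-negative integer vectors on $E$, and $f=y'-y$. In a plane drawing of $G$, replace each edge $e$ by $|f_e|$ parallel copies carrying the sign of $f_e$.

At each vertex $v$, repeatedly pair two copies of opposite signs that are consecutive in the cyclic order of the still unpaired copies. These pairs do not cross. In the end, $|f(v)|$ copies remain unpaired at $v$, all with the sign of $f(v)$. The pairs link the copies into closed and open *trails*. An open trail ends where a copy is unpaired.

**Proposition 3.** *Take disjoint connected vertex sets of $G$ as nodes. Join two nodes if an edge of $G$ connects them, or if a trail goes from one to the other without meeting a node in between. The resulting graph is planar.*

**Proof.** Replace each vertex outside the nodes by the non-crossing chords of its pairs. Keep the other vertices and the edges of $G$ among them. The drawing remains plane, and trail segments between nodes become internally disjoint curves. Now contract each node. □

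Suppose that the trails are divided into classes. Let $f_i$ be the signed sum of the copies in class $i$. Then $f=\sum_if_i$, and no cancellation occurs in this sum, either on edges or in loads. In particular, $y+f_i\ge0$. Also, $|f(v)-f_i(v)|$ counts the ends at $v$ of trails outside class $i$.

Call $B(y)$ *separable* if it is a sum of convex piecewise linear functions with integer breakpoints, each depending on one $y_e$ or on one load.

**Proposition 4.** *Let $\Theta=\Phi_0+B$ with $B$ separable. Let $X,Q\subseteq V$, and let $Q$ be partitioned into sets $Q_i$, one for each class. Empty sets and classes are allowed. Then*

$$\sum_i\big[\Theta(X\triangle Q_i,y+f_i)-\Theta(X,y)\big]\le\Theta(X\triangle Q,y')-\Theta(X,y)+err,$$

*where $err=\sum_i\sum_{v\in Q_i}\min\{d_v,\,|f(v)-f_i(v)|\}$.*

**Proof.** The function $\Theta(X,\cdot)$ is separable. For a convex $\varphi$ and $\alpha\in[0,1]$, we have $\varphi(t+\alpha a)-\varphi(t)\le\alpha(\varphi(t+a)-\varphi(t))$. Since there is no cancellation, it follows that

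$$\sum_i[\Theta(X,y+f_i)-\Theta(X,y)]\le\Theta(X,y')-\Theta(X,y).$$

By (3), switching a vertex $v\in Q_i$ adds $\pm g_v(y(v)+f_i(v))$ to the left side and $\pm g_v(y'(v))$ to the right side, with the same sign. These terms differ by at most $\min\{d_v,|f(v)-f_i(v)|\}$. □

## 4. Swap Algorithm

Let $u_{\max}=\max_vu_v$ and $d_{\min}=\min_vd_v$. In this section we assume $d_{\min}>0$ and put $\gamma=u_{\max}/d_{\min}$.

We use Frederickson's division theorem [19] (see also [12], Lemma 2.1), which provides a constant $c\ge1$ with the following property. For every $b\ge c$, the vertices of an $N$-vertex planar graph can be covered by sets of size at most $b$ so that:

- each edge lies within one of the sets;
- the vertices shared by several sets, counted once per set, number at most $cN/\sqrt b$.

Put $b=\lceil(42c\gamma/\varepsilon)^2\rceil$ and $\tau=\varepsilon d_{\min}/6$. The *swap algorithm* starts with $X=\bar X$. While some independent set $X'$ has $|X\triangle X'|\le b$ and $R(X')<R(X)-\tau$, it replaces $X$ by $X'$.

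**Theorem 1.** *On planar bipartite graphs with positive interval widths, the swap algorithm returns $X$ with $R(X)\le(1+\varepsilon)\,opt$ after $n^{O(\gamma^2/\varepsilon^2)}$ regret evaluations.*

**Proof.** There are at most $nu_{\max}/\tau=6n\gamma/\varepsilon$ improvements, which gives the bound on evaluations.

Let $X$ be the output, $X^*$ an optimal set, and $Q=X\triangle X^*$. Choose $y$ and $y^*$ for these sets by Proposition 1, and form the trails of $y^*-y$. Each vertex is met by at most $2u_{\max}$ trails.

Apply Proposition 3 with the single vertices of $Q$ as nodes, and divide the resulting graph into sets $B_i$. Let $Q_{sh}$ be the set of shared vertices. Put $Q_i=B_i\setminus Q_{sh}$ and $\beta=\sum_i|B_i\cap Q_{sh}|$, so that $|Q_{sh}|\le\beta\le c|Q|/\sqrt b$.

A trail that meets $Q$ but avoids $Q_{sh}$ meets only one $Q_i$. Assign it to that set. Assign all other trails to the empty set, and none to $Q_{sh}$. At most $2u_{\max}\beta$ trails meet $Q_{sh}$, so

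$$err\le4u_{\max}\beta+d(Q_{sh})\le5u_{\max}\beta.$$

We now bound from below the terms on the left side of Proposition 4, with $\Theta=\Phi_0$. Note that switching one vertex changes $\Phi_0$ by at most $u_{\max}$.

- The term of the empty set is non-negative, since $y$ is optimal for $X$.
- The term of $Q_{sh}$ is at least $-u_{\max}\beta$.
- For a non-empty $Q_i$, the set $X_i=(X\setminus B_i)\cup(X^*\cap Q_i)$ is independent. Indeed, every neighbor in $X$ of a vertex of $X^*\cap Q_i$ lies in $B_i$. Hence $\Phi_0(X_i,y+f_i)\ge R(X_i)\ge R(X)-\tau$, and the term of $Q_i$ is at least $-\tau-u_{\max}|B_i\cap Q_{sh}|$.

Proposition 4 and (1) now give

$$R(X)-opt\le\tau|Q|+7u_{\max}\beta\le\frac\varepsilon3d_{\min}|Q|\le\frac\varepsilon3\,(R(X)+opt).$$

Thus $R(X)\le(1+\varepsilon)\,opt$. □

## 5. Dividing a Large Change into Small Ones

With arbitrary intervals, a useful change may involve many vertices, each much heavier than $opt$. We therefore need a different measure of its size.

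Fix positive rational numbers $\omega_v\ge d_v$. For a non-negative integer vector $\eta$ on $E$, define the *size* of $Q\subseteq V$ by

$$\nu_\eta(Q)=\omega(Q)+\eta(\partial Q).$$

Without a subscript, $\nu$ means $\nu_\eta$. Clearly $\nu(Q\triangle Q')\le\nu(Q)+\nu(Q')$.

Call sets $Q_i$ *separated* if they are disjoint and no edge joins two of them. Each vertex and each edge is then affected by at most one $Q_i$. So for their union $Q$ and any $Y\subseteq V$,

$$\sum_i\,[\nu(Y\triangle Q_i)-\nu(Y)]=\nu(Y\triangle Q)-\nu(Y).\tag{5}$$

If $X,X'$ are independent, then $\partial(X\triangle X')=U(X)\triangle U(X')$. If moreover $X\triangle X'$ is partitioned into separated sets $Q_i$, then each $X\triangle Q_i$ is independent.

For states $p=(X,y)$ and $p'=(X',y')$, put

$$D_\eta(p,p')=\nu_\eta(X\triangle X')+\|y-y'\|+\sum_{e\in U(X)}|y_e-y'_e|.$$

For fixed $p$, this is a function of $X'$ plus a separable function of $y'$. It is not a metric, but it satisfies a weak triangle inequality.

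**Proposition 5.** *Let $p_0=(X_0,y_0)$, $p=(X,y)$ and $p'=(X',y')$ be states, and let $\eta\ge y_0$. Put $Q=X\triangle X'$ and $\Gamma=D_\eta(p_0,p)+D_\eta(p_0,p')$. Then*

$$\nu(Q)\le\Gamma,\qquad(y+y')(\partial Q)\le4\Gamma,\qquad D_{\eta+y}(p,p')\le7\Gamma.$$

**Proof.** The first bound is the triangle inequality for $\nu$. Write $U=U(X)$ and $U'=U(X')$. Let $a,a'$ be the totals of $y,y'$ on $U\setminus U'$, and $b,b'$ their totals on $U'\setminus U$. Put $z=\|y-y'\|$ and $m=\sum_{e\in U\cap U'}|y_e-y'_e|$. By (2),

$$|a-b-a'+b'|\le z.\tag{6}$$

Consider the quantities

$$\sigma(p,p')=z+a+b'+m,\qquad\delta(p,p')=y(\partial Q)+z+\sum_{e\in U}|y_e-y'_e|.$$

The first is an $\ell_1$-distance, namely between the vectors listing the loads and the edge values on uncovered edges (with zero on other edges). So it satisfies the triangle inequality.

By (6), $a'+b\le\sigma$. This gives $(y+y')(\partial Q)\le2\sigma$ and $\delta\le z+m+2a+a'+b\le3\sigma$. Also by (6), $b'\le b+|a-a'|+z$, which gives $\sigma\le2\delta$. These relations hold for any two states.

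Since $\eta\ge y_0$, we have $\delta(p_0,\cdot)\le D_\eta(p_0,\cdot)$. Thus $\sigma(p,p')\le2\Gamma$, and the second bound follows. Finally, $D_{\eta+y}(p,p')=\nu(Q)+\delta(p,p')\le7\Gamma$. □

The next proposition handles a change whose connected components are small.

**Proposition 6.** *Let $(X,y)$ and $(X',y')$ be states, and $Q=X\triangle X'$. Suppose that every component of $G[Q]$ has size at most $w$. Let $k\ge2$ be an integer and $T=\nu(Q)+(y+y')(\partial Q)$. Then $Q$ can be partitioned into non-empty separated sets $Q_1,\dots,Q_m$, each called regular or exceptional, and the trails of $y'-y$ can be assigned to these sets and to $Q_0=\emptyset$, so that:*

*(a) each regular set has $\nu_{\eta+y}(Q_i)\le6k^3w$;*

*(b) exceptional sets are single components, receive no trails, and have total size at most $3T/k$;*

*(c) $err\le7T/k$.*

**Proof.** Declare a component $Z$ exceptional if $(y+y')(\partial Z)>kw$. There are at most $T/(kw)$ such components, so their total size is at most $T/k$.

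Let $H$ be the planar graph of Proposition 3 on the other components. Give node $Z$ the cost $\nu(Z)+(y+y')(\partial Z)\le2kw$. The total cost is at most $T$.

Number the breadth-first layers of each component of $H$, and delete the cheapest residue class of layers modulo $k$. This costs at most $T/k$. The rest has a tree decomposition with bags of at most $3k$ nodes [6,20].

Root that decomposition. While the remaining cost exceeds $6k^3w$, take a lowest bag whose subtree contains remaining nodes of cost above $6k^3w$. Delete the nodes of that bag and set aside the other nodes of its subtree. Each round deletes cost at most $6k^2w$, so all rounds together delete at most $T/k$.

Every component of what is left of $H$ now costs at most $6k^3w$. These components define the regular sets, and the deleted nodes become exceptional. This proves (a) and (b).

A trail that meets a regular set and no deleted node meets only one regular set. Assign it to that set, and assign all other trails to $Q_0$. A trail meeting both a regular set and a deleted node $Z$ uses a copy of an edge of $\partial Z$. There are at most $2T/k$ such trails, with at most $4T/k$ ends. Since $d\le\omega$, the exceptional sets contribute at most $3T/k$ to $err$. This proves (c). □

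It remains to break large components without knowing the desired change. Fix an independent set $X_0$, and call $Q$ a *switch* if $X_0\triangle Q$ is independent.

A *plan* for a vertex set $C$ consists of a set $Z\subseteq V$ and three paths, possibly empty, such that:

- all neighbors of each vertex of $Z\cap X_0$ belong to $Z$;
- after removing $Z$ and the paths, each component of $G[C]$ has at most $|C|/2$ vertices.

By the first condition, if $Q$ is a switch, so is $Q\setminus Z$.

**Proposition 7.** *Given $C$, a rational $M>0$ and an integer $L\ge4$, one can compute in polynomial time a list of plans for $C$ with the following property. For every switch $Q$ with $\nu(Q)\le2M$, some listed plan has $\nu(Q\cap Z)\le60M/L$, and its paths contain at most $9L$ edges of $\partial Q$.*

**Proof.** For an edge $e=ab$, put $\lambda_e(q)=q_b-q_a$ if $b\in X_0$, and $\lambda_e(q)=q_a+q_b$ if $e\in U(X_0)$. If $q$ is the indicator vector of a switch $Q$, then $\lambda(q)$ is the indicator vector of $\partial Q$. So all switches in question lie in the polytope

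$$\mathcal P=\Big\{q\in[0,1]^V:\ 0\le\lambda_e(q)\le1\text{ for all }e,\ \ \sum_v\omega_vq_v+\sum_e\eta_e\lambda_e(q)\le2M\Big\}.$$

With a plan $(Z,P_1,P_2,P_3)$ associate the affine functions

$$\alpha(q)=\sum_{v\in Z}\omega_vq_v+\sum_{e\cap Z\ne\emptyset}\eta_e\lambda_e(q)+\eta(\partial Z\setminus U(X_0)),\qquad\beta(q)=\sum_{i=1}^3\sum_{e\in P_i}\lambda_e(q).$$

For a switch $Q$ with indicator vector $q$, we have $\nu(Q\cap Z)\le\alpha(q)$. Indeed, an edge of $\partial(Q\cap Z)$ either lies in $\partial Q$ and touches $Z$, or it lies in $\partial Z$ and has both ends in $Q$. In the latter case it is not in $U(X_0)$.

*Constructing a plan for a given $q\in\mathcal P$.* Let $\varphi(v)$ be the distance from a fixed root under the edge lengths $\lambda_e(q)$. Choose $\xi\in[0,L)$ uniformly. Let $\psi(v)$ be the distance from $\varphi(v)$ to the set $\xi+L\mathbb Z$, and put

$$Z=\{v:\ \psi(v)<2-q_v\}.$$

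Then $\Pr[v\in Z]=2(2-q_v)/L\le4/L$.

Consider an edge $e=ab$ with $b\in X_0$. If $b\in Z$, then $\psi(a)\le\psi(b)+q_b-q_a<2-q_a$, so $a\in Z$. This is the first condition for a plan. It also shows that $\Pr[e\in\partial Z]=2\lambda_e(q)/L$.

Therefore the expectation of $\alpha(q)$ is at most $(10/L)\cdot2M$. Only $O(n)$ different sets $Z$ occur, so we can find one with $\alpha(q)\le20M/L$.

Vertices outside $Z$ have $\psi\ge1$, and edges have length at most 1. Hence the $\varphi$-values of a largest component $C'$ of $G[C\setminus Z]$ lie between two consecutive points of $\xi+L\mathbb Z$.

In a vertex-weighted planar graph with a rooted spanning tree, one can efficiently find three root paths whose removal leaves components of at most half the weight [13,14]. Apply this to a shortest-path tree of $G$, with weight 1 on $C$ and 0 elsewhere. Let $P_1,P_2,P_3$ be the parts of these paths between the two points. They contain all vertices of the root paths that lie in $C'$, and the other components of $G[C\setminus Z]$ are already small enough. So we have a plan. Each $P_i$ has length at most $L$, and hence

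$$\frac{L\,\alpha(q)}{20M}+\frac{\beta(q)}{3L}\le2.\tag{7}$$

*Constructing the list.* Consider the points of $\mathcal P$ at which the left side of (7) is at least 3 for every plan. This polytope is empty, its inequalities have polynomial encoding length, and the above construction is a separation oracle for it. The ellipsoid method [21] therefore finds polynomially many plans whose inequalities already have no common solution in $\mathcal P$. For every $q\in\mathcal P$, one of these plans has $\alpha(q)<60M/L$ and $\beta(q)<9L$. □

**Proposition 8.** *Given $X_0$, a set $S\subseteq V$, a rational $M>0$ and an integer $K\ge1$, one can compute a list of pairs $(S_1,X_1)$ as follows. In each pair, $S_1\supseteq S$, and $X_1$ is an independent set that agrees with $X_0$ on $S$ and has $\nu(X_0\triangle X_1)\le2M$.*

*Let $X^*$ be any independent set that agrees with $X_0$ on $S$ and has $\nu(X_0\triangle X^*)\le M$. Then there are a listed pair and an independent set $X'$, agreeing with $X_1$ on $S_1$, such that:*

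*(a) $\nu(X^*\triangle X')\le M/K$;*

*(b) $\nu(X_1\triangle X')\le2\nu(X_0\triangle X')$;*

*(c) $\nu((X_1\triangle X')\cap C)\le2M/K$ for every component $C$ of $G-S_1$.*

*The running time is at most the length of the data raised to the power $O(K^3\log^2n)$.*

**Proof.** Put $N=4K(\lfloor\log_2n\rfloor+1)$ and $L=60NK$. Let $\mu(Q,C)$ be $\omega(Q\cap C)$ plus the $\eta$-weight of the edges of $\partial Q$ that touch $C$.

First consider a process that knows $X^*$. It starts with $Q=X_0\triangle X^*$ and $S_1=S$. While a component $C$ of $G-S_1$ has $\mu(Q,C)>M/K$, the process takes the plan for $C$ promised by Proposition 7. It replaces $Q$ by $Q\setminus Z$, and adds $Z$ and the paths to $S_1$.

Each step removes from $Q$ a set of size at most $M/(NK)$. So $\nu(Q)\le2M$ throughout the first $N$ steps. More precisely, the vertices ever in $Q$ and the edges ever in $\partial Q$ during these steps have total weight at most $2M$.

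Treated components with the same value of $\lfloor\log_2|C|\rfloor$ are disjoint, and an edge touches at most two of them. Thus fewer than $4K$ components are treated for each value, and the process stops in fewer than $N$ steps. For the final $Q$, the set $X'=X_0\triangle Q$ satisfies (a).

The algorithm enumerates all possible runs of at most $N$ steps. In each step it guesses $C$, the plan, and the intersection of $Q$ with the three paths. That intersection is determined by three bits and at most $9L$ edges. The guesses determine the final $S_1$ and $Q\cap S_1$, and their number is within the stated bound.

For each run, the algorithm computes a switch $Q_1$ of minimum size that avoids $S$ and has the guessed intersection with $S_1$. Size is a linear function on switches, so this is a linear program over a face of the independent set polytope of a bipartite graph. If $Q_1$ exists and has size at most $2M$, the pair $(S_1,X_0\triangle Q_1)$ is listed.

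For the correct run, $\nu(Q_1)\le\nu(Q)$, which gives (b). The minimization is independent across the components $C$ of $G-S_1$. Hence $\mu(Q_1,C)\le\mu(Q,C)\le M/K$, which gives (c). □

## 6. Multilevel Algorithm

The second algorithm is a local search whose improving moves are themselves found by local search on a smaller scale.

Let $r=R(\bar X)$. If $r=0$, we return $\bar X$. Otherwise, let $\bar y$ minimize $\Phi_0(\bar X,\cdot)$, and put

$$\bar p=(\bar X,\bar y),\qquad\omega_v=|\bar y(v)-l_v|+d_v+r/n.$$

With this choice, an optimal state is within distance $O(opt)$ of $\bar p$.

**Proposition 9.** *For independent sets $X,X'$ and any $y$, it holds that $|\Phi_0(X,y)-\Phi_0(X',y)|\le\nu_{\bar y}(X\triangle X')$. Moreover, some state $p^*=(X^*,y^*)$ satisfies*

$$\Phi_0(p^*)=opt,\qquad\nu_{\bar y}(\bar X\triangle X^*)\le7r,\qquad D_{\bar y}(\bar p,p^*)\le15r.$$

**Proof.** By (2) and (3), $\Phi_0(X,y)$ equals $\bar y(U(X))+\sum_{v\in X}(\bar y(v)-g_v(y(v)))$ plus terms not depending on $X$. This gives the first claim.

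Let $X^*$ be optimal and $Q=\bar X\triangle X^*$. By (1), $d(Q)\le2r$. Among the minimizers of $\Phi_0(X^*,\cdot)$, choose $y^*$ with the smallest $\sum_e|y^*_e-\bar y_e|$. By (3),

$$\Phi_0(X^*,\bar y)-\Phi_0(X^*,y^*)\le\Phi_0(\bar X,\bar y)-\Phi_0(\bar X,y^*)+d(Q)\le2r.\tag{8}$$

By the choice of $y^*$, adding to it any single trail of $\bar y-y^*$ raises $\Phi_0(X^*,\cdot)$ by at least 1. Proposition 4, with no vertices switched, shows that there are at most $2r$ trails. So $\|y^*-\bar y\|\le4r$.

Each vertex of $Q$ lies in exactly one of $\bar X$ and $X^*$. Hence (4) and (8) give

$$\bar y(\partial Q)+\sum_{v\in Q}|\bar y(v)-l_v|\le\Phi_0(\bar X,\bar y)+\Phi_0(X^*,\bar y)\le4r.$$

Thus $\nu_{\bar y}(Q)\le4r+2r+r=7r$. Finally, $\bar y(U(\bar X))\le r$ by (4), and then $y^*(U(\bar X))\le3r$ by (2). So $D_{\bar y}(\bar p,p^*)\le7r+4r+4r$. □

We use the following parameters:

$$h=\lceil\sqrt{\log_2n}\,\rceil,\qquad k=\lceil4050\cdot108^h/\varepsilon\rceil,\qquad K=2(12k^4)^2,$$

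$$M_j=(12k^4)^j\frac r{2n},\qquad W_j=kM_{j-2},\qquad\Lambda_j=6^{h-j},\qquad\varepsilon_j=\frac{135\cdot6^h\cdot18^j}k.$$

Then $M_0<\omega_v$ for all $v$, $M_h\ge7r$, and $\varepsilon_h\le\varepsilon/30$.

A call of the recursive procedure receives a level $j\in\{0,\dots,h\}$, an objective $\Phi$, a vector $\eta$, a set $S$ of *frozen* vertices, and a state $p_0=(X_0,y_0)$. It considers only independent sets that agree with $X_0$ on $S$.

**Definition 2.** *A call is valid if $\eta\ge y_0$ and $\Phi(X,y)=\Phi_0(X,y)+A(X)+B(y)$, where $A,B\ge0$ and $B$ is separable, and if the following hold for all considered sets $X,X'$, with $Q=X\triangle X'$.*

*(V1) $|\Phi(X,y)-\Phi(X',y)|\le\Lambda_j\nu(Q)$ for all $y$.*

*(V2) If $Q$ is partitioned into separated sets $Q_i$ of size at most $m$, then*

$$\sum_i[A(X\triangle Q_i)-A(X)]\le A(X')-A(X)+\Lambda_j\frac m{W_{j+1}}\nu(Q).$$

Validity is preserved when $j$ decreases or $\eta$ increases.

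For $j\ge1$, the call goes through the list of Proposition 8 with $M=M_j$. For a pair $(S_1,X_1)$, the components $C$ of $G-S_1$ are called *cells*. Put $t_C(X)=\nu((X_1\triangle X)\cap C)$. Let $\pi(t)=t^2/(2W_j)$ for $t\le W_j$, and $\pi(t)=t-W_j/2$ otherwise. The local search minimizes

$$\Psi(p)=\Phi(p)+8\varepsilon_{j-1}D_\eta(p_0,p)+4\Lambda_j\sum_C\pi(t_C(X)),\qquad p=(X,y).\tag{9}$$

The second term pays for errors made on the lower level. The third prevents the search from building up a large component.

To *normalize* a state, replace $X$ by $X_1$ in every cell with $t_C(X)>W_j$, and then choose $y$ minimizing $\Psi(X,\cdot)$. The last step is a convex-cost flow problem, since $G$ is bipartite.

Normalization preserves independence, because $X$ and $X_1$ agree on $S_1$. It also does not increase $\Psi$. Indeed, resetting a cell with $t_C(X)=t>W_j$ raises the first two terms of (9) by at most $2\Lambda_jt$, and lowers the third by $4\Lambda_j\pi(t)\ge2\Lambda_jt$.

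```
Improve(j, Φ, η, S, p0 = (X0,y0)) {
    if (j == 0)
        return (X0,y), where y minimizes Φ(X0,·);
    candidates = { Improve(j-1, Φ, η, S, p0) };
    for (each pair (S1,X1) from Proposition 8 with M = M_j) {
        define Ψ by formula (9);
        (X,y) = normalize(X1,y0);
        while (true) {
            next = Improve(j-1, Ψ, η+y, S1, (X,y));
            if (Ψ(next) < Ψ(X,y) - M_0/k)
                (X,y) = normalize(next);
            else
                break;
        }
        add (X,y) to candidates;
    }
    return a candidate with the smallest Φ;
}
```

**Figure 1.** The recursive procedure. The multilevel algorithm outputs the independent set returned by Improve$(h,\Phi_0,\bar y,\emptyset,\bar p)$.

**Proposition 10.** *A valid call makes only valid calls. It returns a state $p$ such that*

$$\Phi(p)\le\Phi(p^*)+\varepsilon_jD_\eta(p_0,p^*)$$

*for every state $p^*=(X^*,y^*)$ in which $X^*$ agrees with $X_0$ on $S$ and $\nu(X_0\triangle X^*)\le M_j$.*

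**Proof.** We use induction on $j$. For $j=0$, the size bound forces $X^*=X_0$, so the claim holds. Let $j\ge1$, and write $\Lambda=\Lambda_j$ and $W=W_j$.

*Validity.* The three terms of (9) satisfy (V1) with constants $\Lambda$, $1$ and $4\Lambda$. Their sum is at most $6\Lambda=\Lambda_{j-1}$. The terms added in (9) are non-negative, and their part depending on $y$ is separable.

By (5), the second term adds no error in (V2). For the third, put $\Delta_{iC}=t_C(X\triangle Q_i)-t_C(X)$. By (5), $\sum_i\Delta_{iC}=t_C(X')-t_C(X)$. The derivative $\pi'$ is $(1/W)$-Lipschitz. So for $t=t_C(X)$ and $t'=t_C(X')$,

$$\sum_i[\pi(t+\Delta_{iC})-\pi(t)]\le\pi'(t)(t'-t)+\frac1{2W}\sum_i\Delta_{iC}^2.\tag{10}$$

By convexity, $\pi'(t)(t'-t)\le\pi(t')-\pi(t)$. Also $\sum_C|\Delta_{iC}|\le\nu(Q_i)$, so $\sum_{i,C}\Delta_{iC}^2\le m\,\nu(Q)$. The total error for $\Psi$ is thus at most

$$\left(\frac\Lambda{W_{j+1}}+\frac{2\Lambda}{W_j}\right)m\,\nu(Q)\le\Lambda_{j-1}\frac m{W_j}\nu(Q).$$

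Hence all recursive calls are valid.

*Choice of the candidate.* Put $D^*=D_\eta(p_0,p^*)$. If $\nu(X_0\triangle X^*)\le M_{j-1}$, the first candidate suffices by induction.

Otherwise, take the pair $(S_1,X_1)$ and the set $X'$ from Proposition 8, and put $p'=(X',y^*)$. Since $2M_j/K=M_{j-2}=W/k$ and $D^*>M_{j-1}$, we have

$$\nu(X^*\triangle X')\le D^*/k,\qquad t_C(X')\le W/k\quad\text{for all cells }C.\tag{11}$$

Let $p=(X,y)$ be the candidate obtained for this pair. Put $Q=X\triangle X'$ and $\Gamma=D_\eta(p_0,p)+D_\eta(p_0,p')$.

The state $p$ is normalized, and each component of $G[Q]$ lies in a cell $C$. So that component has size at most $t_C(X)+t_C(X')\le2W$. Apply Proposition 6 with $w=2W$. Here $6k^3w=M_{j-1}$, and $T\le5\Gamma$ by Proposition 5. Put

$$p_i=(X\triangle Q_i,\,y+f_i),\qquad J=\sum_i[\Psi(p_i)-\Psi(p)].$$

*Lower bound on $J$.*

- The term of $Q_0$ is non-negative, because $p$ is normalized.
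- By (V1) for $\Psi$, the exceptional sets contribute at least $-6\Lambda\cdot3T/k\ge-90\Lambda\Gamma/k$.
- For a regular set, the induction hypothesis applies to $p_i$ in the last call of the loop. That call found no sufficient improvement, so

$$\Psi(p_i)-\Psi(p)\ge-\varepsilon_{j-1}D_{\eta+y}(p,p_i)-M_0/k.$$

For a regular set, $M_0\le\nu(Q_i)$. The sets are separated and the trails do not cancel, so $\sum_iD_{\eta+y}(p,p_i)=D_{\eta+y}(p,p')$. Proposition 5 now gives

$$J\ge-(7\varepsilon_{j-1}+91\Lambda/k)\,\Gamma.\tag{12}$$

*Upper bound on $J$.* Apply Proposition 4 to $\Phi_0$ and the separable part of $\Psi$. Its error is at most $7T/k\le35\Gamma/k$. Apply (V2) to $A$ with $m=M_{j-1}$. Its error is at most $\Lambda\Gamma/k$. The term $\nu(X_0\triangle X)$ within $D_\eta$ causes no error, by (5).

It remains to treat the penalty. Fix a cell, and let $t=t_C(X)\le W$ and $t'=t_C(X')$. Switching only the sets with $\Delta_{iC}<0$ leaves a non-negative value of $t_C$. So the negative $\Delta_{iC}$ sum to at least $-t$, and consequently the positive ones sum to at most $t'$. The right side of (10) is therefore at most

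$$\frac{2t(t'-t)+t^2+t'^2}{2W}\le\frac{t'^2}W\le\frac{t'}k.$$

By Proposition 8(b), $\sum_Ct_C(X')\le2\Gamma$. Thus the penalty contributes at most $8\Lambda\Gamma/k$ to $J$. Altogether,

$$J\le\Phi(p')-\Phi(p)+8\varepsilon_{j-1}\big[D_\eta(p_0,p')-D_\eta(p_0,p)\big]+44\Lambda\Gamma/k.\tag{13}$$

*Conclusion.* Combine (12) and (13), using $135\Lambda/k\le\varepsilon_{j-1}$. The terms with $D_\eta(p_0,p)$ cancel, leaving

$$\Phi(p)\le\Phi(p')+16\varepsilon_{j-1}D_\eta(p_0,p').$$

By (11), $\Phi(p')\le\Phi(p^*)+\Lambda D^*/k$ and $D_\eta(p_0,p')\le(1+1/k)D^*$. Since $k\ge16$, we obtain

$$\Phi(p)\le\Phi(p^*)+18\varepsilon_{j-1}D^*=\Phi(p^*)+\varepsilon_jD^*.$$

The returned candidate is at least as good as $p$. □

**Theorem 2.** *On planar bipartite graphs with arbitrary non-negative integer intervals, the multilevel algorithm returns an independent set $X$ with $R(X)\le(1+\varepsilon)\,opt$. Its running time is $|I|^g$, where $|I|$ is the input length and $g=2^{O(\sqrt{\log n})}\varepsilon^{-O(1)}$.*

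**Proof.** The initial call is valid by Proposition 9, with $A=B=0$. Apply Proposition 10 to the state $p^*$ from Proposition 9. The returned state $(X,y)$ satisfies

$$R(X)\le\Phi_0(X,y)\le opt+\frac\varepsilon{30}\cdot15r\le(1+\varepsilon)\,opt.$$

We now bound the time. Each local search starts with value at most $\Phi(p_0)+4\Lambda_jM_j$ and only decreases it. Hence the current value in any search is at most $r+4h\,6^hM_h$. All objectives are non-negative, and each accepted move gains more than $M_0/k$. So each loop has $k^{O(h)}$ iterations.

All vectors $y$ are integral, and $y(E)\le\Phi_0(X,y)+u(V)$. Thus all data have length polynomial in $|I|$ and $k$.

Note that $\log_2n\le h^2\le k$. By Proposition 8, the work of one call and the number of its direct subcalls are then at most $|I|^{k^{O(1)}}$. The recursion depth is $h\le k$, so the total time is also $|I|^{k^{O(1)}}$. Finally, $k=2^{O(\sqrt{\log n})}/\varepsilon$. □

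For fixed $\varepsilon$, the running time is $2^{|I|^{o(1)}}$. Suppose that achieving some constant ratio above 1 were NP-hard under polynomial-time reductions. Then 3-SAT instances of length $m$ could be solved in time $2^{m^{o(1)}}$, contrary to the Exponential Time Hypothesis [22].

## 7. Conclusions

We have studied the min–max regret MWIS problem under interval uncertainty on planar bipartite graphs. Although it is strongly NP-hard, every fixed ratio $1+\varepsilon$ can be reached in time $2^{|I|^{o(1)}}$. If the largest weight is within a constant factor of the smallest interval width, plain local search reaches that ratio in polynomial time. Both results carry over to the min–max regret vertex cover problem on the same graphs, since complementation preserves regret in every scenario.

The algorithms have large constants and are not proposed for practical use. We have not obtained a polynomial or quasi-polynomial scheme for arbitrary intervals. The obstacle is that the error in Proposition 10 grows by a constant factor on each level. Removing that growth is the main open question. Another is whether the results extend to bipartite graphs excluding a fixed minor, where non-crossing trails are not available.

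## References

1. Aissi, H.; Bazgan, C.; Vanderpooten, D. Min-max and min-max regret versions of combinatorial optimization problems: A survey. *Eur. J. Oper. Res.* **2009**, *197*, 427–438.
2. Kouvelis, P.; Yu, G. *Robust Discrete Optimization and Its Applications*; Kluwer: Dordrecht, The Netherlands, 1997.
3. Klobučar, A.; Manger, R. Solving robust weighted independent set problems on trees and under interval uncertainty. *Symmetry* **2021**, *13*, 2259.
4. Kasperski, A.; Zieliński, P. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inf. Process. Lett.* **2006**, *97*, 177–180.
5. Kasperski, A.; Zieliński, P. Complexity of the robust weighted independent set problems on interval graphs. *Optim. Lett.* **2015**, *9*, 427–436.
6. Baker, B.S. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* **1994**, *41*, 153–180.
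7. Kasperski, A.; Zieliński, P. On the existence of an FPTAS for minmax regret combinatorial optimization problems with interval data. *Oper. Res. Lett.* **2007**, *35*, 525–532.
8. Kasperski, A.; Zieliński, P. Inapproximability of minmax regret optimization problems with interval costs. *arXiv* **2026**, arXiv:2612.24935.
9. Yaman, H.; Karaşan, O.E.; Pınar, M.Ç. The robust spanning tree problem with interval data. *Oper. Res. Lett.* **2001**, *29*, 31–40.
10. Chan, T.M.; Har-Peled, S. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.* **2012**, *48*, 373–392.
11. Mustafa, N.H.; Ray, S. Improved results on geometric hitting set problems. *Discrete Comput. Geom.* **2010**, *44*, 883–895.
12. Cabello, S.; Gajser, D. Simple PTAS's for families of graphs excluding a minor. *arXiv* **2014**, arXiv:1410.5778.
13. Lipton, R.J.; Tarjan, R.E. A separator theorem for planar graphs. *SIAM J. Appl. Math.* **1979**, *36*, 177–189.
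14. Thorup, M. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* **2004**, *51*, 993–1024.
15. Carr, R.D.; Fleischer, L.K.; Leung, V.J.; Phillips, C.A. Strengthening integrality gaps for capacitated network design and covering problems. In Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA), 2000; pp. 106–115.
16. Yannakakis, M.; Gavril, F. Edge dominating sets in graphs. *SIAM J. Appl. Math.* **1980**, *38*, 364–372.
17. Horton, J.D.; Kilakos, K. Minimum edge dominating sets. *SIAM J. Discrete Math.* **1993**, *6*, 375–387.
18. Dudycz, S.; Manurangsi, P.; Marcinkowski, J. Tight inapproximability of minimum maximal matching on bipartite graphs and related problems. In Proceedings of the Workshop on Approximation and Online Algorithms (WAOA), 2021.
19. Frederickson, G.N. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* **1987**, *16*, 1004–1022.
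20. Bodlaender, H.L. A partial k-arboretum of graphs with bounded treewidth. *Theor. Comput. Sci.* **1998**, *209*, 1–45.
21. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, Germany, 1988.
22. Impagliazzo, R.; Paturi, R.; Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **2001**, *63*, 512–530.
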